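# Tight Approximation Ratios for Joint Routing and Caching in Congested Small Cell Networks with Large Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study joint routing and caching of equal-sized files at small cell base stations with hard storage and bandwidth limits. The best known guarantee is to serve a $1-1/e$ fraction of the optimal number of requests. We show that heavy demand allows better guarantees, and we determine the best possible ratio for large caches. Call a network $\varphi$-congested, for $\varphi\ge1$, if a fractional policy could fill $\varphi$ times the bandwidth of every station, and let $S$ be the smallest cache size. For such networks, a randomized algorithm that violates no capacity has expected ratio at least $\rho(\varphi)-2.1/\sqrt S$, where $\rho(\varphi)=\varphi-e^{\varphi-2}$ for $\varphi\le2$ and $\rho(\varphi)=1$ for $\varphi\ge2$. For $\varphi<2$, no constant above $\rho(\varphi)$ is achievable in polynomial time unless NP = RP. For fixed $\varphi>2$, caches of size logarithmic in the total bandwidth suffice to find an exactly optimal policy. The matching bounds extend to bandwidth augmentation and, when demand exceeds total bandwidth, to the macrocell load.**

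***Index Terms*—Approximation algorithms, caching and routing, hardness of approximation, randomized rounding, small cell networks.**

## I. Introduction

Small cell base stations (SBSs) that store popular files can answer requests that would otherwise reach the macrocell base station (MBS). When demand is heavy, an SBS may run out of bandwidth even though it holds the right files. Poularakis, Iosifidis and Tassiulas [1] captured this in the problem of *joint routing and caching for unsplittable requests* (JRC-UR), which asks for the policy of least MBS load.

### A. Motivation

The guarantees of [1] depend on the library $\mathcal I$ and on the congestion factor $f$, the ratio of total demand to total SBS bandwidth. Their Theorem 2 turns an $(\alpha_0,\beta_0)$-bi-criteria algorithm for facility location into one for JRC-UR. For equal bandwidths and $f>1$, its ratio for the MBS load is essentially

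$$\alpha_0+\frac{\alpha_0-1}{2}\Big(1+\frac{|\mathcal I|}{f-1}\Big),$$

and it may exceed bandwidths by the factor $(\beta_0-1)|\mathcal I|+1$. Their Theorem 3 removes the violation at the price of a larger ratio.

A stronger bound follows from Fleischer, Goemans, Mirrokni and Sviridenko [2]. JRC-UR is a separable assignment problem, so their algorithm serves a $1-1/e$ fraction of the optimum. This gives the load ratio $1+1/(e(f-1))$, which is the best guarantee we know of for arbitrary coverage areas.

The loss of $1/e$ arises when overlapping SBSs store the same file. Under heavy demand, which is the setting of [1], such a file may have enough requests to occupy all of them. We ask how much can be gained from this.

### B. Methodology and Contributions

We call an instance *$\varphi$-congested*, for $\varphi\ge1$, if its linear relaxation can still saturate every SBS after all bandwidths are multiplied by $\varphi$. Let $S$ be the smallest cache size, and define

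$$\rho(\varphi)=\begin{cases}\varphi-e^{\varphi-2},&1\le\varphi\le2,\\ 1,&\varphi\ge2.\end{cases}\tag{1}$$

Our algorithm samples the caches from a fractional solution and then routes by maximum flow. The analysis must control all cuts of the resulting random network, although bandwidths may differ by arbitrary factors. We do this with a convex potential, treating the SBSs in decreasing order of fractional load. Our contributions are as follows.

- *Improved ratio.* On $\varphi$-congested instances we serve in expectation at least a $\rho(\varphi)-2.1/\sqrt S$ fraction of the optimum, with no capacity violated. For $f>1$, the load ratio is at most $1+(1-\rho(\varphi)+2.1/\sqrt S)/(f-1)$. Theorem 2 also covers every bandwidth augmentation factor.
- *Exact solutions.* If $\varphi>2$ and $S$ is at least a sufficiently large multiple, depending on $\varphi$, of the logarithm of the total bandwidth, we find an optimal policy with probability at least $3/4$ (Theorem 3).
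- *Matching hardness.* Apart from the term $2.1/\sqrt S$, the ratios for congested instances are best possible unless NP = RP (Theorem 4). Thus $\varphi=2$ is a sharp threshold for near-optimal approximation with large caches.
- *Arbitrary instances.* Without any congestion assumption, enlarging each cache from $S_n$ to $\lceil\kappa S_n+a\rceil$, with $\kappa\ge1$ and $a>0$, serves in expectation a $1-1/(e\kappa)-(\ln2)/a$ fraction of the original optimum with no extra bandwidth (Corollary 1).

With exact capacities, the improvement over [2] requires $\varphi>1$ and sufficiently large caches. At $\varphi=2$, for example, $S\ge33$ suffices.

Section II gives the model. Section III proves a rounding theorem, from which Section IV derives the algorithms. Section V proves the hardness result. Section VI discusses related work, and Section VII concludes.

## II. System Model and Problem Formulation

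### A. System Model

We use the model of [1], measuring capacities in files. There is a set $\mathcal N$ of $N$ SBSs. SBS $n$ can store $S_n$ files and serve $B_n$ requests, where both numbers are positive integers.

We list the requests individually as a set $\mathcal J$ of size $\Lambda$. Request $j$ asks for file $i(j)\in\mathcal I$ and is in range of the SBSs in an arbitrary set $\mathcal N_j\subseteq\mathcal N$. We write

$$S=\min_n S_n,\qquad B=\sum_nB_n,\qquad f=\Lambda/B.$$

Polynomial time means polynomial in $N$, $|\mathcal I|$ and $\Lambda$. This agrees with [1], whose reduction creates a client for every request.

### B. Motivating Example

Take two SBSs in range of all users, each with one cache slot and bandwidth 5. There are two files, and each SBS picks one at random. If each file has 5 requests, picking the same file wastes half of the bandwidth. If each file has 10 requests, nothing is wasted, since the SBSs can divide the requests between them.

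This gain depends on choosing the routing after the caches are known. If the two SBSs held the same file and each selected five of its ten requests at random, they would serve only 7.5 distinct requests on average.

### C. Problem Formulation

A policy stores at most $S_n$ files at each SBS $n$ and assigns at most $B_n$ requests to it. Request $j$ may be assigned to one SBS of $\mathcal N_j$ that stores $i(j)$. If $V$ requests are assigned, the MBS load is $\Lambda-V$. JRC-UR asks to minimize this load. We write $V^*$ for the largest feasible $V$, always with the original capacities.

A *fractional policy* is a pair $(x,y)$ with entries in $[0,1]$ such that

$$y_{nj}\le x_{n,i(j)},\qquad y_{nj}=0\ \text{ for } n\notin\mathcal N_j,\qquad \sum_ny_{nj}\le1.\tag{2}$$

For $t>0$, let $H(t)$ be the maximum of $\sum_{n,j}y_{nj}$ over fractional policies with

$$\sum_ix_{ni}\le S_n,\qquad\sum_jy_{nj}\le tB_n\qquad\text{for all }n.\tag{3}$$

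This is a linear program, and $V^*\le H(1)\le B$.

*Definition 1:* For $\varphi\ge1$, an instance is *$\varphi$-congested* if $H(\varphi)=\varphi B$.

The property can be tested in polynomial time, and it implies $f\ge\varphi$. Unlike $f$, it counts only demand that the caches can reach. For example, doubling all demands of a 1-congested instance makes it 2-congested.

## III. Rounding a Fractional Policy

For $\kappa\ge\mu>0$, define

$$R(\kappa,\mu)=\begin{cases}\mu,&\mu\le\kappa/(\kappa+1),\\[2pt] 1-\dfrac{\mu}{\kappa}\,e^{\kappa/\mu-\kappa-1},&\text{otherwise.}\end{cases}\tag{4}$$

Roughly, the next theorem says that $\kappa$ times the storage and $\mu$ times the bandwidth of a fractional policy recover an $R(\kappa,\mu)$ fraction of its value.

*Theorem 1:* Let $(x,y)$ be a fractional policy with loads $b_n=\sum_jy_{nj}$ and value $H=\sum_nb_n$. Let $\kappa\ge\mu>0$, $a>0$ and $\sigma>-1$. Let $m_n$ and $C_n$ be integers with

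$$m_n\ge\kappa\sum_ix_{ni}+a,\qquad C_n\ge(1+\sigma)\mu b_n.$$

A randomized polynomial-time algorithm finds a policy for cache sizes $m_n$ and bandwidths $C_n$ such that

$$\mathbb E[V]\ge\Big(R(\kappa,\mu)-\frac{\mu}{a}\ln\big(1+e^{-a\sigma}\big)\Big)H.\tag{5}$$

The next two subsections give the algorithm and its analysis.

### A. The Rounding

Discard the SBSs with $b_n=0$, and number the others so that $b_1\ge\dots\ge b_N>0$. Put

$$b_{ni}=\sum_{j:\,i(j)=i}y_{nj},\qquad p_{ni}=\frac1{m_n}\Big(\kappa x_{ni}+a\,\frac{b_{ni}}{b_n}\Big).\tag{6}$$

The condition on $m_n$ gives $\sum_ip_{ni}\le1$. The algorithm has two steps.

1. Each SBS $n$ makes $m_n$ draws and stores the files drawn. A draw returns file $i$ with probability $p_{ni}$, and nothing with the remaining probability. All draws are independent.
2. Requests are routed by an integral maximum flow with bandwidths $C_n$.

An SBS with $m_n\ge|\mathcal I|$ may store the whole library instead, which cannot decrease $V$. The running time is therefore polynomial.

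### B. The Rounding Proof

Let $r_0=1/\mu-1/\kappa\ge0$, and define

$$g(r)=\begin{cases}1-\mu r,&0\le r\le r_0,\\ (\mu/\kappa)\,e^{-\kappa(r-r_0)},&r\ge r_0.\end{cases}$$

The two pieces have the same value and slope at $r_0$. Hence $g$ is positive, convex and continuously differentiable, and

$$g(r)\ge1-\mu r,\qquad 0\le-g'(r)\le\min\{\mu,\ \kappa g(r)\}.\tag{7}$$

Also, $g(0)=1$ and $g(1)=1-R(\kappa,\mu)$.

An SBS *reaches* request $j$ if it belongs to $\mathcal N_j$ and stores $i(j)$. For $T\subseteq\mathcal N$, let $F(T)$ be the random set of requests that no SBS in $T$ reaches. Define

$$r_j(T)=\sum_{n\notin T}y_{nj},\qquad \Phi(T)=\sum_{j\in F(T)}g\big(r_j(T)\big).$$

We first bound the MBS load by this potential.

*Lemma 1:* For every outcome of the draws,

$$\Lambda-V\le\max_{T\subseteq\mathcal N}\Big(\Phi(T)-\sigma\mu\sum_{n\notin T}b_n\Big).$$

*Proof:* The flow network has a unit arc from the source to each request, an infinite arc from each request to every SBS that reaches it, and an arc of capacity $C_n$ from SBS $n$ to the sink. Among cuts whose sink side contains exactly the SBSs in $T$, the least capacity is $\Lambda-|F(T)|+\sum_{n\notin T}C_n$. By the max-flow min-cut theorem,

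$$\Lambda-V=\max_T\Big(|F(T)|-\sum_{n\notin T}C_n\Big).$$

Since $\sum_{n\notin T}b_n=\sum_jr_j(T)\ge\sum_{j\in F(T)}r_j(T)$, the expression in parentheses is at most

$$\sum_{j\in F(T)}\big(1-\mu r_j(T)\big)-\sigma\mu\sum_{n\notin T}b_n.$$

Now apply the first inequality of (7). ∎

Adding an SBS to $T$ removes terms from $\Phi(T)$ and increases the terms that remain. The next lemma shows that the first effect offsets the second, even in exponential moment.

*Lemma 2:* Let $n\notin T$ and $\theta_n=a/(\mu b_n)$. Conditional on the draws of all other SBSs,

$$\mathbb E\exp\Big(\theta_n\big(\Phi(T\cup\{n\})-\Phi(T)\big)\Big)\le1.$$

*Proof:* Write $m=m_n$ and $\theta=\theta_n$. For $0\le\tau\le m$, let $F^\tau$ consist of the requests of $F(T)$ that $n$ does not reach after its first $\tau$ draws. Put

$$r_j^\tau=r_j(T)-\frac{\tau}{m}y_{nj},\qquad\Phi^\tau=\sum_{j\in F^\tau}g(r_j^\tau).$$

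Then $\Phi^0=\Phi(T)$ and $\Phi^m=\Phi(T\cup\{n\})$. It suffices to show that $\mathbb E\,e^{\theta(\Phi^\tau-\Phi^{\tau-1})}\le1$ given the first $\tau-1$ draws.

Fix those draws. Let $J_i$ be the set of requests $j\in F^{\tau-1}$ with $i(j)=i$ and $n\in\mathcal N_j$, and put

$$d_i=\sum_{j\in J_i}-g'(r_j^\tau)\,y_{nj},\qquad D_i=\sum_{j\in J_i}g(r_j^\tau).$$

By (7) and (2),

$$\theta d_i\le a\,b_{ni}/b_n,\qquad d_i\le\kappa x_{ni}D_i.\tag{8}$$

Let $X$ be the outcome of draw $\tau$, with $D_X=0$ if it returns nothing. Convexity gives $g(r_j^\tau)-g(r_j^{\tau-1})\le-g'(r_j^\tau)\,y_{nj}/m$. Therefore

$$\Phi^\tau-\Phi^{\tau-1}\le\frac1m\sum_id_i-D_X.\tag{9}$$

Suppose $d_i>0$, so that $x_{ni}>0$. Using $1-e^{-z}\ge z/(1+z)$ for $z\ge0$, together with (8) and (6), we obtain

$$p_{ni}\big(1-e^{-\theta D_i}\big)\ge p_{ni}\,\frac{\theta d_i}{\kappa x_{ni}+\theta d_i}\ge\frac{\theta d_i}{m}.$$

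The outer inequality is trivial when $d_i=0$. With $w=\theta\sum_id_i/m$, it follows that $\mathbb E\,e^{-\theta D_X}\le1-w$. By (9), $\mathbb E\,e^{\theta(\Phi^\tau-\Phi^{\tau-1})}\le e^w(1-w)\le1$. ∎

It remains to handle the maximum over $T$. A single union bound would charge every SBS at the scale of the largest load. We instead take one union bound for each prefix of the ordering, which charges each SBS in proportion to its own load.

*Lemma 3:* With $c_0=\ln(1+e^{-a\sigma})$,

$$\mathbb E\max_T\Big(\Phi(T)-\sigma\mu\sum_{n\notin T}b_n\Big)\le\Phi(\emptyset)+\frac{\mu c_0}{a}H.$$

*Proof:* Write $[\ell]=\{1,\dots,\ell\}$, and define

$$\Delta_n(T)=\begin{cases}\Phi(T\cap[n])-\Phi(T\cap[n-1]),&n\in T,\\ -\sigma\mu b_n,&n\notin T.\end{cases}$$

The expression being maximized equals $\Phi(\emptyset)+\sum_n\Delta_n(T)$.

Let $P_\ell(T)=\sum_{n\le\ell}\theta_n\Delta_n(T)$. It depends only on $T\cap[\ell]$ and on the draws of the first $\ell$ SBSs. Fix $T$ and reveal the draws one SBS at a time. Lemma 2 applies when $n\in T$, and $\theta_n\Delta_n(T)=-a\sigma$ when $n\notin T$. Hence

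$$\mathbb E\,e^{P_\ell(T)}\le e^{-a\sigma|[\ell]\setminus T|}.$$

Jensen's inequality now gives

$$\mathbb E\max_TP_\ell(T)\le\ln\sum_{T\subseteq[\ell]}\mathbb E\,e^{P_\ell(T)}\le\ell c_0.$$

Set $b_{N+1}=0$. Summation by parts yields

$$\sum_{n=1}^N\Delta_n(T)=\frac\mu a\sum_{\ell=1}^N(b_\ell-b_{\ell+1})P_\ell(T).$$

The coefficients are nonnegative because the loads are sorted. The expected maximum of the left side is therefore at most

$$\frac{\mu c_0}{a}\sum_{\ell=1}^N\ell\,(b_\ell-b_{\ell+1})=\frac{\mu c_0}{a}H.\qquad∎$$

*Proof of Theorem 1:* Each $r_j(\emptyset)$ lies in $[0,1]$, and these numbers sum to $H$. By convexity, $g(r)\le1-R(\kappa,\mu)\,r$ on $[0,1]$. Thus $\Phi(\emptyset)\le\Lambda-R(\kappa,\mu)H$, and Lemmas 1 and 3 give (5). ∎

## IV. Approximation Algorithms

### A. Approximation Ratios for the JRC-UR Problem

We keep the cache sizes exact and allow bandwidths $\lceil\beta B_n\rceil$, where $\beta\ge1$. The case $\beta=1$ is the original problem. Define

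$$\rho(\varphi,\beta)=\min\Big\{1,\ \varphi\,R\big(1,\min\{\beta/\varphi,1\}\big)\Big\}.\tag{10}$$

Substituting (4) shows that $\rho(\varphi,1)$ is the function $\rho(\varphi)$ of (1).

*Theorem 2:* Let $\beta\ge1$ and $t>0$, and put $\mu=\min\{\beta/t,1\}$. For every instance, a randomized polynomial-time algorithm finds a policy with cache sizes $S_n$ and bandwidths $\lceil\beta B_n\rceil$ such that

$$\mathbb E[V]\ge\Big(1-\frac{2.1}{\sqrt S}\Big)R(1,\mu)\,H(t).\tag{11}$$

If the instance is $\varphi$-congested, the choice $t=\varphi$ gives $\mathbb E[V]\ge\big(\rho(\varphi,\beta)-2.1/\sqrt S\big)V^*$. If also $f>1$, then

$$\frac{\mathbb E[\Lambda-V]}{\Lambda-V^*}\le1+\frac{1-\rho(\varphi,\beta)+2.1/\sqrt S}{f-1}.\tag{12}$$

*Proof:* Inequality (11) is trivial for $S\le4$, so assume $S\ge5$. Multiply a fractional policy attaining $H(t)$ by $1-1/\sqrt S$. Apply Theorem 1 to the result with

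$$\kappa=1,\qquad a=\sqrt S,\qquad\sigma=0,\qquad m_n=S_n,\qquad C_n=\lceil\beta B_n\rceil.$$

The hypotheses hold because $(1-1/\sqrt S)S_n+\sqrt S\le S_n$ and $\mu b_n\le\mu tB_n\le\beta B_n$.

The quotient $R(1,\mu)/\mu$ equals $\rho(1/\mu)$. Since $\rho$ is nondecreasing, this is at least $1-1/e$, so $\mu\ln2\le1.1\,R(1,\mu)$. Hence (5) gives

$$\mathbb E[V]\ge\Big(1-\frac{1.1}{\sqrt S}\Big)\Big(1-\frac1{\sqrt S}\Big)R(1,\mu)H(t),$$

which implies (11).

If $H(\varphi)=\varphi B$, then (11) gives $\mathbb E[V]\ge(\rho(\varphi,\beta)-2.1/\sqrt S)B$. The remaining claims follow from $V^*\le B$ and $\Lambda-V^*\ge(f-1)B$. ∎

Since (11) holds for all instances, the guarantee degrades gradually when some SBSs are lightly loaded. For example, with exact capacities the algorithm always serves at least $(1-2.1/\sqrt S)H(2)/2$ requests in expectation.

### B. The Case of Congestion Above Two

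For $\varphi>2$, the loss decays exponentially in the cache size.

*Theorem 3:* Let the instance be $\varphi$-congested with $\varphi>2$, and put $\gamma=1-2/\varphi$. A randomized polynomial-time algorithm finds a policy that respects all capacities and satisfies

$$\mathbb E[B-V]\le\frac{2B}{\gamma S}\,e^{-\gamma^2S/2}.$$

If $S\ge2\gamma^{-2}\ln(4B)$, this policy is optimal with probability at least $3/4$.

*Proof:* A fractional policy attaining $H(\varphi)$ has $b_n=\varphi B_n$ for all $n$. Apply Theorem 1 with

$$\kappa=\frac2\varphi,\qquad\mu=\frac{2}{\varphi+2},\qquad a=\gamma S,\qquad\sigma=-\frac\gamma2.$$

We have $\kappa S_n+a\le S_n$ and $(1+\sigma)\mu\varphi=1$, so $m_n=S_n$ and $C_n=B_n$ are admissible. Also $\mu=\kappa/(\kappa+1)$, so $R(\kappa,\mu)=\mu$. Using $\ln(1+e^z)=z+\ln(1+e^{-z})$ in (5), we get

$$\mathbb E[V]\ge B-\frac{\mu\varphi B}{a}\ln\big(1+e^{-a\gamma/2}\big).$$

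The first claim follows from $\mu\varphi\le2$ and $\ln(1+z)\le z$.

Under the stated condition on $S$, we have $\gamma S\ge2$ and $e^{-\gamma^2S/2}\le1/(4B)$, so $\mathbb E[B-V]\le1/4$. Since $B-V$ is a nonnegative integer, $V=B$ with probability at least $3/4$. A policy with $V=B$ is optimal. ∎

### C. Arbitrary Instances with Enlarged Caches

Extra storage can take the place of congestion.

*Corollary 1:* For every instance, the following can be found in randomized polynomial time.

1. For $\kappa\ge1$ and $a>0$, a policy with caches $\lceil\kappa S_n+a\rceil$ and the original bandwidths such that
$$\mathbb E[V]\ge\Big(1-\frac1{e\kappa}-\frac{\ln2}{a}\Big)V^*.$$
2. For $0<\epsilon\le1$, a policy with caches $\lceil4\epsilon^{-1}\ln(4\Lambda)(S_n+1)\rceil$ and bandwidths $\lceil(1+\epsilon)B_n\rceil$ whose MBS load is at most $\Lambda-V^*$ with probability at least $1/2$.

*Proof:* Apply Theorem 1 to a fractional policy attaining $H(1)$. For the first claim, take $\mu=1$ and $\sigma=0$.

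For the second, take $\kappa=a=4\epsilon^{-1}\ln(4\Lambda)$, $\mu=1+\epsilon/3$ and $\sigma=\epsilon/3$. Then $\mu\le\kappa$, $(1+\sigma)\mu\le1+\epsilon$ and $1-1/\mu\ge\epsilon/4$. Both $1-R(\kappa,\mu)$ and $(\mu/a)\ln(1+e^{-a\sigma})$ are at most $1/(4\Lambda)$. As $H(1)\le\Lambda$, we obtain $\mathbb E[V]\ge V^*-1/2$. Since $V$ is an integer in $[0,\Lambda]$, this implies $\Pr[V\ge V^*]\ge1/(2\Lambda)$. Return the best of $2\Lambda$ independent runs. ∎

### D. Values of the Ratios

Table I lists the served fraction guaranteed in the limit of large caches. For a finite example, take $f=\varphi=2$, $S=1000$ and $\beta=1$. Then (12) gives a load ratio below $1.07$. The ratio derived from [2] is about $1.37$, and that of [1] grows with the library size.

**Table I. Guaranteed fraction of $V^*$ as $S\to\infty$**

| $\varphi$ | 1 | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|---|
| Fleischer et al. [2] | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
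| Theorem 2, $\beta=1$ | 0.632 | 0.778 | 0.893 | 0.971 | 1 |
| Theorem 2, $\beta\ge\varphi$ | 0.632 | 0.790 | 0.948 | 1 | 1 |

## V. Optimality of the Ratios

We now show that $\rho(\varphi,\beta)$ cannot be replaced by a larger constant whenever it is below one.

*Theorem 4:* Fix rationals $\beta\ge1$ and $f\ge\varphi\ge1$ with $\rho:=\rho(\varphi,\beta)<1$. Fix also $\epsilon>0$ and an integer $S_0$. Consider the $\varphi$-congested instances with congestion factor $f$ and $S\ge S_0$. Unless NP = RP, no randomized polynomial-time algorithm using caches $S_n$ and bandwidths $\lceil\beta B_n\rceil$ guarantees $\mathbb E[V]\ge(\rho+\epsilon)V^*$ on these instances. If $f>1$, no such algorithm guarantees an expected load ratio of at most $1+(1-\rho-\epsilon)/(f-1)$.

We use an extension of Feige's theorem [4] due to Ezra, Feldman and Schlesinger.

*Lemma 4 ([5, Proposition 3.2], with $M=2$):* Fix $0<\eta<1/e$. Given an integer $k$ and subsets $Q_0,\dots,Q_{q-1}$ of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish the following cases.

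- YES: some $k$ of the sets cover $U$, and hence partition it.
- NO: for every $\xi\le2$, any $\xi k$ of the sets cover at most a $1-e^{-\xi}+\eta$ fraction of $U$.

### A. The Reduction

Put $\mu=\min\{\beta/\varphi,1\}$. If $\mu\le1/2$, then $\varphi R(1,\mu)=\beta\ge1$, contrary to $\rho<1$. Therefore

$$\delta:=2-1/\mu\in(0,1],\qquad\rho=\varphi\,(1-\mu e^{-\delta}).\tag{13}$$

Take an instance of Lemma 4 with $\eta=\min\{\epsilon/(2\varphi),1/3\}$. By linear programming, find $z\ge0$ such that $\sum_{h:\,u\in Q_h}z_h=1$ for every $u\in U$. If none exists, we are in the NO case and can stop. Otherwise, summing over $u$ gives $\sum_hz_h=k$.

Choose a constant positive integer $L$ such that $\delta L$ is an integer of size at least $S_0$. Choose a constant positive integer $D$ such that $D/\varphi$, $(1-\delta)D/\varphi$, $\beta(1-\delta)D/\varphi$ and $(f-\varphi)D/\varphi$ are integers. Indices of sets are read modulo $q$. The network consists of the following parts.

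- *Files.* There is a file $(c,p)$ for each $c\in[L]$ and $p\in\mathbb Z_q$.
- *User classes.* For each file $(c,p)$ and each $u\in U$, class $(c,p,u)$ makes $D$ requests for that file.
- *Shared SBSs.* For each $v\in[k]$ and $h\in\mathbb Z_q$, SBS $(v,h)$ has cache size $\delta L$ and bandwidth $\delta L|U|D/(k\varphi)$. It is in range of class $(c,p,u)$ exactly when $u\in Q_{h+p}$.
- *Private SBSs.* If $\delta<1$, each class has one further SBS that is in range of no other class. Its cache size is $\delta L$ and its bandwidth is $(1-\delta)D/\varphi$.

The classes make $\Lambda_0=Lq|U|D$ requests. The shared SBSs have total bandwidth $\delta\Lambda_0/\varphi$ and the private SBSs have total bandwidth $(1-\delta)\Lambda_0/\varphi$, so $B=\Lambda_0/\varphi$. Finally, add $(f-\varphi)B$ requests in range of no SBS, which makes the congestion factor $f$.

### B. The Reduction Proof

*Lemma 5:* The network is $\varphi$-congested.

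*Proof:* Let SBS $(v,h)$ store a fraction $\delta z_{h+p}/k$ of file $(c,p)$ and serve the same fraction of every request in range for that file. Its storage is $\delta L$. Its load is $\delta L|U|D/k$, which is $\varphi$ times its bandwidth.

From the shared SBSs, a request of class $(c,p,u)$ receives

$$k\sum_{h:\,u\in Q_{h+p}}\delta z_{h+p}/k=\delta.$$

The private SBS, if present, stores the file and serves the remaining fraction $1-\delta$ of each request. Its load $(1-\delta)D$ is also $\varphi$ times its bandwidth. ∎

*Lemma 6:* In the YES case, $V^*=B$.

*Proof:* Let $Q_{h_1},\dots,Q_{h_k}$ partition $U$. SBS $(v,h)$ stores the files $(c,h_v-h)$ for $c\le\delta L$. For each such file, it serves $D/\varphi$ requests from each of the $|U|/k$ classes in range. This fills its bandwidth.

By the partition property, each class is used by at most one shared SBS. Let every private SBS also fill its bandwidth. A class then supplies at most $(2-\delta)D/\varphi=D/(\mu\varphi)$ requests. This is at most $D$, because $\mu\varphi=\min\{\beta,\varphi\}\ge1$. ∎

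*Lemma 7:* In the NO case, every policy with caches $S_n$ and bandwidths $\lceil\beta B_n\rceil$ has $V\le(\rho+\epsilon/2)B$.

*Proof:* Consider a file stored at $\xi k$ shared SBSs. We claim that the fraction of its classes reached by these SBSs is at most

$$1-e^{-\delta}+e^{-\delta}(\xi-\delta)+\eta.\tag{14}$$

For $\xi\le2$, this follows from Lemma 4, since the concave function $1-e^{-\xi}$ lies below its tangent at $\delta$. For $\xi>2\ge1+\delta$, expression (14) exceeds one.

The shared SBSs have $kq\delta L$ cache slots and there are $Lq$ files, so the average of $\xi$ over the files is at most $\delta$. Averaging (14), at least a fraction $e^{-\delta}-\eta$ of the classes is reached by no shared SBS.

Each such class sends at least $\mu D$ requests to the MBS. Indeed, if $\delta=1$, then $\mu=1$ and there is no private SBS. If $\delta<1$, then $\mu=\beta/\varphi$, and the private SBS serves at most $\mu(1-\delta)D=(1-\mu)D$ requests. By (13),

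$$V\le\Lambda_0\big(1-\mu(e^{-\delta}-\eta)\big)\le(\rho+\varphi\eta)B\le(\rho+\epsilon/2)B.\qquad∎$$

*Proof of Theorem 4:* By Lemma 5 and the choice of $L$, the network belongs to the stated class. In the YES case, Lemma 6 shows that either guarantee implies $\mathbb E[V]\ge(\rho+\epsilon)B$. Since $V\le fB$, the event $V>(\rho+\epsilon/2)B$ then has probability at least $\epsilon/(2f)$. In the NO case, Lemma 7 excludes this event. A constant number of runs therefore decides the problem of Lemma 4 with one-sided error, which gives NP = RP. ∎

The reduction remains polynomial if $L$ is the least admissible integer above $q|U|D$. Then $S\ge\delta\sqrt B$. Hardness for $\varphi<2$ and $\beta=1$ thus persists for caches much larger than those required by Theorem 3.

## VI. Related Work

Shanmugam et al. [6] studied small cell caching without bandwidth limits, where the objective is submodular. Golubchik et al. [7] treated both storage and load limits when every server can reach every client. The closest result to ours is that of Fleischer et al. [2], who obtained the ratio $1-1/e$ for separable assignment and proved matching hardness for a distributed caching problem. Our bounds recover this constant at $\varphi=1$. The contribution here is the range $\varphi>1$.

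Poularakis et al. [3] extended JRC-UR to several resources and showed that the objective is not submodular. Their greedy guarantee weakens as congestion grows. They also round the natural linear program, with stated violation factors of at least four for storage and bandwidth. Their model is more general than ours, but these results do not improve on $1-1/e$ with exact capacities.

Sampling a graph and then checking Hall's condition by a union bound is a known technique; see Goel, Kapralov and Khanna [8]. Ahmadian, Cohen and Roghani [9] sample edges according to a fractional solution before computing a matching. In our setting, one sampled file creates many edges at once, and their number varies widely between SBSs.

Bamas, Garg and Rohwedder [10] face a similar spread of sizes when finding $O(\log\log n)$-relaxed perfect matchings in regular non-uniform hypergraphs, and they too organize their argument by size. Their theorem resembles Theorem 3 in turning surplus demand into full service, but it allows each player only one configuration. Our use of large caches is what yields the constant threshold. Finally, the coverage gap used in Section V is due to [4] and [5].

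## VII. Conclusion

We determined the best polynomial-time approximation ratio for JRC-UR on $\varphi$-congested networks in the limit of large caches, assuming NP ≠ RP. With exact capacities, it rises from $1-1/e$ at $\varphi=1$ to one at $\varphi=2$. It is attained by solving one linear program, sampling the caches and computing one maximum flow.

Two questions remain open. We do not know the optimal ratio for a fixed small cache size. We also do not know whether the loss $1/(e\kappa)$ in Corollary 1 can be made exponentially small in $\kappa$ without extra bandwidth.
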